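Claude

*Autonomous unpublished manuscript*

Research Article

# The Best Constant in an Existence Condition for Nonconvex Variational Inequalities

Let $C$ be a closed uniformly $r$-prox-regular set, and let $T$ be continuous and $\gamma$-strongly monotone on $C$. We prove that, in finite dimensions, the problem $-Tx\in N_C^P(x)$ has a solution whenever $\operatorname{diam}T(C)\le 2\gamma r$. The constant $2$ cannot be increased in any dimension greater than one. The case of equality rests on a rigidity theorem: a connected closed uniformly $r$-prox-regular subset of $\mathbb R^n$ of diameter at most $2r$ is contractible, a round sphere, or a Veronese projective space. This removes the manifold and smoothness assumptions from the embedded Euclidean case of a theorem of Mendes. In every infinite-dimensional Hilbert space, we show that no positive constant guarantees existence on general closed uniformly prox-regular sets. This disproves a theorem of Petrot as stated.

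## 1. Introduction

The existence theory that began with Stampacchia [1] shows that a strongly monotone Lipschitz variational inequality on a closed convex set is always solvable. A natural replacement for convexity is uniform prox-regularity, also called positive reach or proximal smoothness [2–4]. On such sets solutions need not exist, and the mapping has to be related to the radius $r$ of prox-regularity. Results based on projection methods do this by bounding the norm of the mapping; see [5–7].

Petrot [8, Theorem 4.2] proposed a hypothesis of a different kind, which bounds only the diameter $\delta_{T(C)}$ of the range of $T$. His theorem asserts that, in any Hilbert space, a $\gamma$-strongly monotone Lipschitz problem is solvable if $0<\delta_{T(C)}\le\gamma r$. Our aim is to find the constants $c$ for which
$$\delta_{T(C)}\le c\,\gamma r \tag{1.1}$$
guarantees a solution. In every finite dimension $n\ge2$, they are exactly the constants $c\le2$, and continuity of $T$ suffices. In infinite dimensions, every $c<2$ works for compact sets, but no $c>0$ works for general closed sets.

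The positive result for $c<2$ follows quickly from a fixed point theorem. Most of the work concerns $c=2$, where $C$ can have nontrivial topology. We classify the connected noncontractible uniformly $r$-prox-regular subsets of $\mathbb R^n$ of diameter at most $2r$. The closest earlier result is due to Mendes [9]. He combined Schur's bow lemma with Sakamoto's classification [10] to determine the closed smooth submanifolds whose diameter is twice their focal radius. A prox-regular set may have boundary, corners, and pieces of different dimensions, and its shortest paths may stop or branch. We show that, under the diameter bound, noncontractibility excludes all of these. The main new tool is an estimate which carries tangent cones along circles of radius $r$.

## 2. Preliminaries

Let $\mathscr H$ be a real Hilbert space and $C\subset\mathscr H$ a nonempty closed set. We write $d_C$ for the distance to $C$ and $\operatorname{proj}_C$ for the nearest point mapping. Throughout, $0<r<\infty$.

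**Definition 2.1.** The *proximal normal cone* at $x\in C$ is
$$N(x)=N_C^P(x)=\{v: x\in\operatorname{proj}_C(x+tv)\text{ for some }t>0\}.$$
The *tangent cone* $K(x)$ consists of all limits of sequences $t_j(x_j-x)$ with $t_j>0$, $x_j\in C$, and $x_j\to x$. The set $C$ is *uniformly $r$-prox-regular* if
$$\langle v,y-x\rangle\le\frac{\|v\|}{2r}\|y-x\|^2,\qquad\forall x,y\in C,\ v\in N(x). \tag{2.1}$$

Both cones depend only on the part of $C$ near $x$, and $\langle v,w\rangle\le0$ for $v\in N(x)$ and $w\in K(x)$. In $\mathbb R^n$, condition (2.1) means that $C$ has reach at least $r$.

**Lemma 2.2** (see [2–4]). *If $C$ is uniformly $r$-prox-regular and $0<s<r$, then $\operatorname{proj}_C$ is single-valued and $r/(r-s)$-Lipschitz on $\{d_C\le s\}$.*

Let $\ell(x,y)$ be the infimum of the lengths of curves in $C$ joining $x$ to $y$. If $C\subset\mathbb R^n$ has topological dimension $k$, we call $x\in C$ *regular* when $K(x)$ is a linear subspace of dimension $k$.

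**Lemma 2.3.** *Let $C\subset\mathbb R^n$ be closed and uniformly $r$-prox-regular, of dimension $k$. Then the following hold:*

1. *$K(x)$ and $N(x)$ are mutually polar closed convex cones, and $d_C(x+tv)=o(t)$ as $t\downarrow0$ for each $v\in K(x)$;*
2. *for $x,y\in C$ with $\|x-y\|<2r$,*
$$\ell(x,y)\le2r\arcsin\frac{\|x-y\|}{2r}; \tag{2.2}$$
3. *the regular points form a nonempty relatively open subset of $C$, which is a $k$-dimensional $C^{1,1}$ submanifold of $\mathbb R^n$.*

*Conversely, a closed subset of $\mathbb R^n$ with property (2) is uniformly $r$-prox-regular.*

Part (1) is in [2, Theorem 4.8]. Part (2) and its converse are [11, Theorem 1]. For part (3), see [12, Theorem 7.5] and [13, Section 2.2].

**Definition 2.4.** A *round sphere* is a distance sphere in an affine subspace of dimension at least two. Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $m\ge2$, or let $\mathbb F=\mathbb O$ and $m=2$. Give the Hermitian $(m+1)\times(m+1)$ matrices over $\mathbb F$ the inner product $\operatorname{Re}\operatorname{tr}(XY)$. A *Veronese $\mathbb FP^m$ of diameter $2r$* is a set congruent to
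$$\{\sqrt2\,rP:\ P^*=P,\ P^2=P,\ \operatorname{tr}P=1\}. \tag{2.3}$$

The geodesics of (2.3) are circles of radius $r$ [9, 10]. Hence, by the converse in Lemma 2.3, these sets are uniformly $r$-prox-regular, as are round spheres of radius $r$. Being closed manifolds of positive dimension, they are not contractible.

The focal radius of a compact smooth submanifold of $\mathbb R^n$ is the reciprocal of the largest curvature, in $\mathbb R^n$, of its geodesics.

**Lemma 2.5** (Mendes [9, Theorem A], based on Sakamoto [10]). *Let $M\subset\mathbb R^n$ be a compact connected smooth embedded submanifold of positive dimension, without boundary. If its diameter is twice its focal radius, then $M$ is a round sphere or a Veronese projective space.*

**Definition 2.6.** For $\gamma>0$, a mapping $T:C\to\mathscr H$ is *$\gamma$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\gamma\|x-y\|^2$ for all $x,y\in C$. We put $\delta_{T(C)}=\operatorname{diam}T(C)$.

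For such a mapping, the Cauchy–Schwarz inequality gives
$$\gamma\operatorname{diam}C\le\delta_{T(C)}. \tag{2.4}$$

## 3. Uniformly Prox-Regular Sets of Diameter at Most $2r$

By (2.4), condition (1.1) with $c=2$ leads to sets of diameter at most $2r$. In this section we classify them.

In Lemmas 3.1–3.4, $C\subset\mathbb R^n$ is closed, connected, and uniformly $1$-prox-regular, with $0<\operatorname{diam}C\le2$. Its dimension is $k\ge1$. By (2.2) and connectedness, $\ell$ is finite and continuous. By compactness, any two points are joined by a shortest path in $C$. Shortest paths have unit speed, except that we parametrize them proportionally on $[0,1]$ when taking limits.

The first lemma collects facts that are essentially known. See [14, 15] for regularity, [16] for uniqueness, and [17] for prolongation. We give the proof because the constants matter.

**Lemma 3.1.**

1. *Every shortest path $\sigma$ has a $1$-Lipschitz derivative, and $\sigma''(t)\in N(\sigma(t))$ almost everywhere.*
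2. *For $\ell(x,y)<\pi$, the shortest path from $x$ to $y$ is unique and depends continuously on $(x,y)$.*
3. *If $0<\ell(x,y)<\pi$ and $y$ is regular, this path can be prolonged beyond $y$ as a shortest path.*

*Proof.* (1) A shortest path $\sigma:[0,L]\to C$ minimizes $\int_0^L\|\tau'\|^2$ among Lipschitz curves $\tau$ in $C$ with the same endpoints. For $\varphi\in C_c^\infty((0,L);\mathbb R^n)$ and small $\varepsilon>0$, put
$$\tau_\varepsilon=\operatorname{proj}_C(\sigma+\varepsilon\varphi),\qquad d_\varepsilon=d_C(\sigma+\varepsilon\varphi)\le\varepsilon\|\varphi\|.$$
Lemma 2.2 gives $\|\tau_\varepsilon'\|\le\|\sigma'+\varepsilon\varphi'\|/(1-d_\varepsilon)$ almost everywhere. Therefore
$$0\le\int_0^L\big(\varepsilon\langle\sigma',\varphi'\rangle+d_\varepsilon\big)\,dt+O(\varepsilon^2).$$
By Lemma 2.3(1), $\limsup_{\varepsilon\downarrow0}d_\varepsilon(t)/\varepsilon\le d_{K(\sigma(t))}(\varphi(t))$. Fatou's lemma now yields
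$$-\int_0^L\langle\sigma',\varphi'\rangle\,dt\le\int_0^Ld_{K(\sigma(t))}(\varphi(t))\,dt\le\int_0^L\|\varphi\|\,dt. \tag{3.1}$$
Thus $\sigma''\in L^\infty$ and $\|\sigma''\|\le1$. Next take $\varphi=\psi v$, with $\psi\ge0$ and $v$ in a countable dense set. We find that, for almost every $t$, the inequality $\langle\sigma''(t),v\rangle\le d_{K(\sigma(t))}(v)$ holds for all $v$. By polarity, $\sigma''(t)\in N(\sigma(t))$.

(2) Let $\sigma,\tau$ be shortest paths of length $0<L<\pi$ with the same endpoints, and put $u=\tau-\sigma$. By (1), (2.1), and Wirtinger's inequality,
$$0=\int_0^L\big(\|\tau'\|^2-\|\sigma'\|^2\big)=\int_0^L\big(\|u'\|^2-2\langle\sigma'',u\rangle\big)\ge\Big(\frac{\pi^2}{L^2}-1\Big)\int_0^L\|u\|^2.$$
Hence $u=0$. Continuity follows from uniqueness and the Arzelà–Ascoli theorem.

(3) Use a chart to identify a neighbourhood of $y$ in $C$ with an open subset of $\mathbb R^k$. Choose a closed coordinate ball $B$ centred at $y$ on which $0<\ell(x,\cdot)<\pi$. For $z\in B$, let $F_\lambda(z)$ be the point at distance $\lambda\ell(z,x)$ from $z$ along the shortest path from $z$ to $x$. The maps $F_\lambda$ are continuous and tend uniformly to the identity as $\lambda\downarrow0$.

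For small $\lambda>0$, the map $z\mapsto y+z-F_\lambda(z)$, computed in the chart, sends $B$ into itself. Brouwer's theorem gives $z$ with $F_\lambda(z)=y$. So $y$ is an interior point of the shortest path from $x$ to $z$. By uniqueness, this path prolongs the given one. □

Call a circle $\Gamma\subset C$ of radius $1$ a *great circle* if its centre is at distance $1$ from $C$. The great circles form a compact family. Their arcs of length at most $\pi$ are shortest paths, because radial projection onto a unit sphere does not lengthen curves lying outside the open ball.

Part (1) of the next lemma is the equality case of Schur's bow lemma, which is used in the same way in [9].

**Lemma 3.2.**

1. *A unit speed curve in $C$ with $1$-Lipschitz derivative and length at least $\pi$ runs along a circle of radius $1$.*
2. *$\ell(x,y)\le\pi$ for all $x,y\in C$.*
3. *A shortest path of length $\pi$ starting at a regular point is half of a great circle.*

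*Proof.* (1) First let the curve $\sigma$ be defined on $[0,\pi]$, and put $e=\sigma'(\pi/2)$. The angle between $\sigma'(t)$ and $e$ is at most $|t-\pi/2|$. Hence
$$2\ge\|\sigma(\pi)-\sigma(0)\|\ge\int_0^\pi\langle\sigma'(t),e\rangle\,dt\ge\int_0^\pi\cos(t-\pi/2)\,dt=2.$$
Equality forces $\sigma(\pi)-\sigma(0)=2e$. It also forces each half of $\sigma'$ to be a unit speed minimizing arc on the unit sphere, that is,
$$\sigma'(\pi/2\pm s)=e\cos s+f_\pm\sin s,\qquad0\le s\le\pi/2,$$
with unit vectors $f_\pm\perp e$. Integration gives $f_++f_-=0$, so $\sigma$ is a semicircle. For a longer curve, apply this to its overlapping subarcs of length $\pi$.

(2) By (1), a shortest path $\sigma$ of length greater than $\pi$ would satisfy $\|\sigma(t)-\sigma(0)\|<2$ for some $t>\pi$. This contradicts (2.2).

(3) Let the path run from the regular point $x$ to $y$. By (1), it is $\Gamma|_{[0,\pi]}$, where $\Gamma$ is a unit speed parametrization of a circle of radius $1$ in $\mathbb R^n$. Apply Lemma 3.1(3) to the subpath from $\Gamma(1)$ to $x$. This prolongs our path backwards. The prolonged curve is covered by two overlapping shortest paths, so its derivative is $1$-Lipschitz. By (1), $\Gamma([-\varepsilon,\pi])\subset C$ for some $\varepsilon\in(0,\pi)$.

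By (2.2), $\ell(\Gamma(-\varepsilon),y)\le\pi-\varepsilon$. Follow $\Gamma$ backwards from $x$ to $\Gamma(-\varepsilon)$, and continue by a shortest path to $y$. The resulting curve has length at most $\pi=\ell(x,y)$, so it is a shortest path. By (1) it is a semicircle, necessarily the other half of $\Gamma$. Thus $\Gamma\subset C$.

Finally, suppose that some $z\in C$ is at distance less than $1$ from the centre $(x+y)/2$. By the parallelogram law, $a=\|z-x\|/2$ and $b=\|z-y\|/2$ satisfy $a^2+b^2<1$. Then (2.2) gives $\ell(x,y)\le2\arcsin a+2\arcsin b<\pi$, a contradiction. □

In a general prox-regular set, a shortest path through a regular point can touch the boundary. The next lemma, which is the main step, shows that a great circle cannot do so.

**Lemma 3.3.** *If one point of a great circle $\Gamma$ is regular, then all its points are regular.*

*Proof.* Put the origin at the centre of $\Gamma$, and let $\Pi$ be its plane. Let $p\in\Gamma$. Since $p$ is a nearest point of $C$ to $0$, we have $-p\in N(p)$. Since $C$ lies in the closed ball of radius $2$ about $-p$, we also have $p\in N(p)$. Thus the convex cone $K(p)$ is orthogonal to $p$. It contains the tangent line of $\Gamma$ at $p$, so it is the orthogonal sum of that line and the cone
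$$W(p)=K(p)\cap\Pi^\perp.$$
The polar of $W(p)$ within $\Pi^\perp$ is $N(p)\cap\Pi^\perp$.

We claim that
$$d_{W(p)}(w)\le\tfrac12\|p-q\|\,\|w\|,\qquad\forall p,q\in\Gamma,\ w\in W(q). \tag{3.2}$$
Let $p\ne q$, let $\nu\in N(p)\cap\Pi^\perp$ be a unit vector, and let $z\in C\setminus\{p,q\}$. From $\|z+q\|\le2$ and the parallelogram law,
$$\|z\|^2-1\le\tfrac12\|z-q\|^2. \tag{3.3}$$
For $\lambda>0$, the vector $-p+\lambda\nu$ belongs to $N(p)$ and has norm at most $1+\lambda^2/2$. Moreover,
$$\langle-p,z-p\rangle=\tfrac12\|z-p\|^2-\tfrac12(\|z\|^2-1),\qquad\langle\nu,z-p\rangle=\langle\nu,z-q\rangle.$$
Inserting these in (2.1) and using (3.3), we obtain
$$\lambda\langle\nu,z-q\rangle\le\tfrac14\lambda^2\|z-p\|^2+\tfrac14\|z-q\|^2.$$
The choice $\lambda=\|z-q\|/\|z-p\|$ gives
$$\langle\nu,z-q\rangle\le\tfrac12\|z-p\|\,\|z-q\|. \tag{3.4}$$
Letting $z\to q$ in the direction $w$, we get $\langle\nu,w\rangle\le\frac12\|p-q\|\,\|w\|$. The distance from $w$ to a closed convex cone is the supremum of $\langle\nu,w\rangle$ over the vectors $\nu$ of norm at most one in the polar cone. This proves (3.2).

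Now let $p$ be regular, so that $V=W(p)$ is a subspace of dimension $k-1$. Let $q\in\Gamma\setminus\{-p\}$, put $\theta=\|p-q\|/2<1$, and let $Q$ be the orthogonal projection onto $V$. By (3.2),
$$\|Qw\|\ge(1-\theta)\|w\|,\qquad\forall w\in W(q). \tag{3.5}$$
Hence $QW(q)$ is a closed convex cone in $V$. If it were a proper subset, some unit vector $v\in V$ would satisfy $\langle v,w\rangle\le0$ for all $w\in W(q)$. Then $d_{W(q)}(v)=1$, contrary to (3.2) with $p$ and $q$ exchanged. So $QW(q)=V$.

Given $w\in W(q)$, choose $w'\in W(q)$ with $Qw'=-Qw$. Applying (3.5) to $w+w'$ gives $w'=-w$. Thus $W(q)$ is a subspace, which $Q$ maps isomorphically onto $V$, and $q$ is regular. The point $-p$ is reached by applying this argument twice. □

**Lemma 3.4.** *If $C$ is not contractible, then every point of $C$ is regular, and any two points of $C$ lie on a great circle.*

*Proof.* Fix a regular point $x$. If $\ell(x,\cdot)<\pi$ everywhere, Lemma 3.1(2) would contract $C$ to $x$. Hence, by Lemma 3.2, some great circle passes through $x$. Let $S$ be the union of all such circles. It is compact, and by Lemma 3.3 it consists of regular points.

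We show that $S$ is a neighbourhood in $C$ of each $z\in S\setminus\{x\}$. Otherwise, there are points $z_j\in C\setminus S$ with $z_j\to z$. Among the shortest paths that start at $x$ and pass through $z_j$, choose one, $\tau_j$, of greatest length; it exists by compactness. Its length is less than $\pi$, by Lemma 3.2 and the fact that $z_j\notin S$. By Lemma 3.1(3), its endpoint is not regular.

A subsequence of $(\tau_j)$ converges to a shortest path $\tau$ that starts at $x$ and passes through $z$. Since the regular set is open, the endpoint of $\tau$ is not regular, and so it is not in $S$. By Lemma 3.2(3), $\tau$ has length less than $\pi$.

Let $\Gamma$ be a great circle through $x$ and $z$. By uniqueness, $\tau$ begins with the shorter arc of $\Gamma$ from $x$ to $z$. Precede $\tau$ by the half of $\Gamma$ that arrives at $x$ with velocity $\tau'(0)$. The resulting curve has a $1$-Lipschitz derivative and length greater than $\pi$. By Lemma 3.2(1), it lies in $\Gamma$. So the endpoint of $\tau$ belongs to $S$, a contradiction.

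The set $S$ is also a neighbourhood of $x$. If $k=1$, this holds because $S$ contains a circle through $x$. If $k\ge2$, a punctured coordinate ball about $x$ is connected and meets $S$. It therefore lies in $S$, because $S\setminus\{x\}$ is open and closed in $C\setminus\{x\}$.

Connectedness now gives $S=C$. In particular, every point is regular and may be taken as $x$. □

**Theorem 3.5.** *Let $C\subset\mathbb R^n$ be a nonempty, connected, closed, uniformly $r$-prox-regular set with $\operatorname{diam}C\le2r$. Then $C$ is contractible, a round sphere of radius $r$, or a Veronese projective space of diameter $2r$.*

*Proof.* Rescale so that $r=1$, and assume that $C$ is not contractible. By Lemmas 3.4 and 2.3(3), $C$ is a compact $C^{1,1}$ submanifold without boundary. We must improve its smoothness.

Let $x\in C$, and let $v\in K(x)$ be a unit vector. Take points of $C$ tending to $x$ in the direction $v$, and join them to $x$ by great circles. A subsequence of these circles converges to a great circle
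$$c(t)=x+v\sin t+h(x,v)(1-\cos t),\qquad h(x,v)\in N(x). \tag{3.6}$$
This circle is determined by $(x,v)$. Indeed, if there were two, Lemma 3.2(1) could be applied to half of one followed by half of the other. Uniqueness and compactness show that $h$ is continuous. Extend it to all tangent vectors by $h(x,sv)=s^2h(x,v)$ for $s\ge0$.

Locally, in orthogonal coordinates, $C$ is the graph of a $C^{1,1}$ map $f$ from an open subset of $\mathbb R^k$ into $\mathbb R^{n-k}$. Write $c=(c_1,c_2)$ and $h=(h_1,h_2)$ accordingly. Let $u$ be a point at which $Df$ is differentiable, and put $x=(u,f(u))$. Differentiating $c_2=f\circ c_1$ twice at $t=0$ and using homogeneity, we obtain
$$D^2f(u)(a,a)=h_2(x,v)-Df(u)\,h_1(x,v),\qquad v=(a,Df(u)a), \tag{3.7}$$
for every $a\in\mathbb R^k$. The right-hand side is continuous in $(u,a)$. By Rademacher's theorem and polarization, the derivative of the Lipschitz map $Df$ agrees almost everywhere with a continuous map. Hence $f$ is of class $C^2$.

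The submanifold $C$ therefore has a second fundamental form $\mathrm{II}$. Since $c''(0)$ is normal, $h(x,v)=\mathrm{II}_x(v,v)$. For fixed $x$, the map
$$v\longmapsto x+\frac{\sin\|v\|}{\|v\|}\,v+\frac{1-\cos\|v\|}{\|v\|^2}\,\mathrm{II}_x(v,v),\qquad v\in K(x), \tag{3.8}$$
is real analytic, including at $v=0$. It takes values in $C$, and its derivative at $0$ is the inclusion of $K(x)$. By the inverse function theorem, it parametrizes a neighbourhood of $x$ in $C$.

Thus $C$ is a real analytic submanifold whose geodesics are the circles (3.6). Its focal radius is $1$ and its diameter is $2$. Lemma 2.5 completes the proof. □

The list of homotopy types remains the same slightly above the critical diameter.

**Corollary 3.6.** *For every $n$ there is $\varepsilon_n>0$ with the following property. Every nonempty connected closed uniformly $r$-prox-regular subset of $\mathbb R^n$ of diameter at most $(2+\varepsilon_n)r$ is homotopy equivalent to a point, a sphere, or one of the projective spaces of Definition 2.4.*

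*Proof.* Otherwise, there are counterexamples $C_j$ with $r=1$, $0\in C_j$, and $\operatorname{diam}C_j\le2+1/j$. A subsequence converges in the Hausdorff metric to a compact connected set $C$ of diameter at most $2$. Lower bounds on the reach pass to such limits [2, Theorem 4.13], so Theorem 3.5 applies to $C$.

When the Hausdorff distance is less than $1/4$, the nearest point mappings $C_j\to C$ and $C\to C_j$ are continuous, and their compositions move points by less than $1/2$. Projecting the connecting segments shows that both compositions are homotopic to the identity. Hence $C_j$ is homotopy equivalent to $C$, a contradiction. □

## 4. Nonconvex Variational Inequalities under the Sharp Diameter Condition

We now consider the following problem: find $x^*\in C$ such that
$$-Tx^*\in N_C^P(x^*). \tag{4.1}$$
For $\rho,\eta>0$, Moudafi [6] and Petrot [8] also studied the problem of finding $x^*,y^*\in C$ such that
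$$y^*-x^*-\rho Ty^*\in N_C^P(x^*),\qquad x^*-y^*-\eta Tx^*\in N_C^P(y^*). \tag{4.2}$$
If $x^*$ solves (4.1), then $(x^*,x^*)$ solves (4.2).

We need a standard consequence of the Lefschetz theorem. Much more general results of this kind are proved in [18].

**Lemma 4.1.** *Let $C\subset\mathscr H$ be compact and uniformly $r$-prox-regular, with Euler characteristic $\chi(C)\ne0$. Then (4.1) has a solution for every continuous $T:C\to\mathscr H$.*

*Proof.* By Lemma 2.2, $C$ is a compact absolute neighbourhood retract. Choose $\rho>0$ with $\rho\max_{x\in C}\|Tx\|<r$. The map $x\mapsto\operatorname{proj}_C(x-\rho Tx)$ is homotopic to the identity, so its Lefschetz number is $\chi(C)$. It therefore has a fixed point, which solves (4.1). □

**Theorem 4.2.** *Let $C$ be a nonempty closed uniformly $r$-prox-regular subset of $\mathscr H$, and let $T:C\to\mathscr H$ be continuous and $\gamma$-strongly monotone. Assume one of the following:*

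(a) *$\mathscr H$ is finite-dimensional and $\delta_{T(C)}\le2\gamma r$;*

(b) *$C$ is compact and $\delta_{T(C)}<2\gamma r$.*

*Then (4.1) has a solution, and so does (4.2) for all $\rho,\eta>0$.*

*Proof.* In case (b), $\operatorname{diam}C<2r$ by (2.4). Every segment with endpoints in $C$ stays within distance $\frac12\operatorname{diam}C<r$ of $C$. Hence, for any $x_0\in C$, the homotopy $\operatorname{proj}_C((1-t)x+tx_0)$ contracts $C$, and Lemma 4.1 applies.

In case (a), $C$ is compact and $\operatorname{diam}C\le2r$. By (2.2), different components of $C$ are at distance at least $2r$. Each component therefore has the same normal cones as $C$ and is uniformly $r$-prox-regular. So we may assume that $C$ is connected.

Among the sets in Theorem 3.5, the Euler characteristic vanishes only for odd-dimensional spheres and for $\mathbb RP^m$ with $m\ge3$ odd. By Lemma 4.1, only these two cases remain. Put $Ex=Tx-\gamma x$, so that $E$ is monotone. If $\|x-y\|=2r$, then
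$$\|Ex-Ey\|^2=\|Tx-Ty\|^2-2\gamma\langle Tx-Ty,x-y\rangle+4\gamma^2r^2\le\delta_{T(C)}^2-4\gamma^2r^2\le0. \tag{4.3}$$

Suppose first that $C$ is a Veronese $\mathbb RP^m$. Orthogonal lines in $\mathbb R^{m+1}$ correspond to points at distance $2r$, and any two lines are orthogonal to a third. By (4.3), $E$ is a constant vector $b$. Let $x^*$ be a nearest point of $C$ to $-b/\gamma$. Then
$$-Tx^*=\gamma(-b/\gamma-x^*)\in N(x^*).$$

Suppose next that $C$ is a sphere. Put the origin at its centre, and let $V$ be its linear span. By (4.3), $E(-x)=Ex$. Adding the monotonicity inequalities for the pairs $(x,y)$ and $(x,-y)$ gives $\langle Ex-Ey,x\rangle\ge0$. Replacing $x$ by $-x$ gives the opposite inequality. Hence
$$\langle Ey,x\rangle=\langle Ex,x\rangle,\qquad\forall x,y\in C.$$
It follows that the orthogonal projection $b$ of $Ey$ onto $V$ does not depend on $y$. Choose $x^*\in C$ with $b\in\mathbb Rx^*$. Then $-Tx^*\in\mathbb Rx^*+V^\perp=N(x^*)$. □

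**Example 4.3.** The constant $2$ cannot be increased when $\dim\mathscr H\ge2$. Let $C$ be a circle of radius $r$ about the origin, let $A$ be the rotation through $\pi/2$ in its plane, and put
$$Tx=\gamma x+\varepsilon Ax,\qquad\varepsilon>0. \tag{4.4}$$
Since $A$ is skew, $T$ is $\gamma$-strongly monotone. The vectors $\pm Ax$ are tangent to $C$ at $x$, while $\langle Tx,Ax\rangle=\varepsilon\|Ax\|^2\ne0$. So (4.1) has no solution. As $\varepsilon\downarrow0$, the Lipschitz constant of $T$ tends to $\gamma$, and $\delta_{T(C)}\to2\gamma r$. Thus (1.1) is insufficient for every $c>2$, even for linear $\mu$-Lipschitz mappings with any prescribed $\mu>\gamma$.

The same construction works on every odd-dimensional sphere, with $A$ an orthogonal complex structure. It also works on the real Veronese set (2.3) for odd $m$. There we take $AX=JX-XJ$, where $J$ is an orthogonal complex structure on $\mathbb R^{m+1}$. This operator is skew, and $AX$ is the velocity at $t=0$ of the curve $e^{tJ}Xe^{-tJ}$ in $C$. It does not vanish on $C$, because $(JP-PJ)u=Ju$ when $P=uu^{\mathsf T}$ and $\|u\|=1$.

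Up to homotopy, these two families are the only obstructions near the threshold.

**Corollary 4.4.** *Let $C\subset\mathbb R^n$ be nonempty, closed, and uniformly $r$-prox-regular.*

1. *Suppose that $C$ is connected and $\operatorname{diam}C\le2r$. Then (4.1) is solvable for every continuous $T$ if and only if $C$ is neither an odd-dimensional round sphere of radius $r$ nor an odd-dimensional real Veronese projective space of diameter $2r$.*
2. *Suppose that (4.1) has no solution for some continuous $\gamma$-strongly monotone $T$ with $\delta_{T(C)}\le(2+\varepsilon_n)\gamma r$. Then every component of $C$ is homotopy equivalent to an odd-dimensional sphere or an odd-dimensional real projective space.*

*Proof.* Part (1) follows from Theorem 3.5, Lemma 4.1, and the nowhere vanishing tangent fields of Example 4.3. For part (2), apply (2.4), Corollary 3.6, and Lemma 4.1 to each component. □

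**Remark 4.5.** Suppose that $T=T_1+T_2$ as in [8, Theorem 3.4], where $T_1$ is continuous and $\gamma$-strongly monotone, and $T_2$ is $\mu_2$-Lipschitz with $\mu_2<\gamma$. Then $T$ is $(\gamma-\mu_2)$-strongly monotone. In finite dimensions, Theorem 4.2 solves (4.2) whenever $\delta_{T(C)}\le2(\gamma-\mu_2)r$, with no restriction on $\rho,\eta>0$. We make no claim about the convergence of projection methods under this hypothesis.

## 5. Further Results

Finally, we show that compactness cannot be dropped from Theorem 4.2(b), however small the constant. Frasca and Villani [19] showed that an affine variational inequality on an infinite-dimensional ball can have no solution. We place an example of that kind on a small, almost spherical cap, where the mapping becomes a multiple of the identity.

**Theorem 5.1.** *Let $\mathscr H$ be infinite-dimensional, let $r,\gamma,\varepsilon>0$, and let $Tx=\gamma x$. There is a closed contractible uniformly $r$-prox-regular set $C\subset\mathscr H$ such that*
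$$0<\delta_{T(C)}\le\varepsilon\gamma r,\qquad\sup_{x\in C}\|Tx\|\le(1+\varepsilon)\gamma r, \tag{5.1}$$
*and (4.1) has no solution.*

*Proof.* Identify a closed subspace of $\mathscr H$ with $L^2(0,1)\times\mathbb R$. For $0<a<1/4$, let $B$ be the closed ball of radius $a$ about $0$ in $L^2(0,1)$. Put
$$(My)(t)=ty(t),\qquad b(t)=\tfrac a2(1-t),\qquad g(y)=\langle My,y\rangle+2\langle b,y\rangle,$$
and define
$$\psi(y)=\|y\|^2+ag(y),\qquad f=\sqrt{1-\psi},\qquad C_a=\{(y,f(y)):y\in B\}. \tag{5.2}$$
On $B$ we have $|g|\le2a^2$, $|\psi|\le2a^2$, $\|D\psi\|\le3a$, and $\|D^2\psi\|\le2(1+a)$. Since
$$D^2f=-\frac{D^2\psi}{2f}-\frac{D\psi\otimes D\psi}{4f^3},$$
there are constants $L_a$, tending to $1$ as $a\downarrow0$, such that $\|D^2f\|\le L_a$ on $B$. The set $C_a$ is closed and contractible. Its diameter is positive and tends to $0$ with $a$. Its points $x=(y,f(y))$ satisfy
$$\|x\|^2=1-ag(y). \tag{5.3}$$

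Let $x=(y,f(y))$ and $x'=(y',f(y'))$ belong to $C_a$. By convexity of $B$, the vector
$$v=(y'-y,\ Df(y)(y'-y))$$
is tangent to $C_a$ at $x$. Taylor's formula gives $\|x'-x-v\|\le\frac12L_a\|x'-x\|^2$. Every proximal normal $\nu\in\mathscr H$ at $x$ satisfies $\langle\nu,v\rangle\le0$, and therefore
$$\langle\nu,x'-x\rangle\le\tfrac12L_a\|\nu\|\,\|x'-x\|^2.$$
So $C_a$ is uniformly $(1/L_a)$-prox-regular.

Suppose that $-x\in N_{C_a}^P(x)$. Differentiating (5.3), we obtain
$$0\le\langle x,v\rangle=-a\langle My+b,y'-y\rangle,\qquad\forall y'\in B.$$
Thus $My+b=\lambda y$ for some $\lambda\ge0$, with $\lambda=0$ if $\|y\|<a$. Consequently,
$$y(t)=\frac{a(1-t)}{2(\lambda-t)}\quad\text{for almost every }t\in(0,1). \tag{5.4}$$
If $0\le\lambda<1$, this function is not square integrable near $t=\lambda$. If $\lambda\ge1$, then $\|y\|\le a/2$, which forces $\lambda=0$. Both cases are impossible.

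Now take $C=rL_aC_a$. Dilation does not change normal cones, so (4.1) has no solution on $C$. The set $C$ is uniformly $r$-prox-regular, and (5.1) holds for small $a$. □

**Remark 5.2.** With $\varepsilon<1$, Theorem 5.1 contradicts [8, Theorem 4.2]. It also contradicts [8, Theorem 3.5], which is the case $T_2=0$ of [8, Theorem 3.4]. To see this, take $\gamma=\mu=\rho=\eta=1$. In the notation of [8], we then have $\xi=r$ and $\zeta=1/t_s$, so the hypotheses hold, while (4.2) consists of two copies of (4.1).

The proofs in [8] infer $d_C(x-\rho Tx)<s$ from $\rho\delta_{T(C)}<s$. This inference fails, because adding a constant vector to $T$ does not change $\delta_{T(C)}$.

**Remark 5.3.** The factor $1+\varepsilon$ in (5.1) cannot be replaced by a number less than $1$. This follows from the usual contraction argument; compare [5–7]. If $T$ is $\gamma$-strongly monotone and $\mu$-Lipschitz, and $\beta=\sup_{x\in C}\|Tx\|<\gamma r$, then $x\mapsto\operatorname{proj}_C(x-\rho Tx)$ has Lipschitz constant at most
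$$\frac{\sqrt{1-2\rho\gamma+\rho^2\mu^2}}{1-\rho\beta/r}=1-\rho\Big(\gamma-\frac\beta r\Big)+O(\rho^2).$$
This is less than $1$ for small $\rho>0$, so (4.1) has a solution.

**Remark 5.4.** For compact sets in an infinite-dimensional space, Theorem 4.2 and Example 4.3 show that the supremum of the admissible constants in (1.1) is $2$. We have not decided whether $c=2$ itself is admissible there, since the proof of Theorem 3.5 uses finite dimension.
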